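\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hmix}{\mathcal{H}_{\mathrm{mix}}}
\newcommand{\Ndim}{\mathrm{Ndim}}
\newcommand{\PLAN}{\texttt{PLAN}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\out}{\mathrm{out}}

\title{The Natarajan Dimension of Planning in\\ Contextual Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch learning of contextual Markov decision processes from an expert who plans optimally. Imitation is analyzed through the dimension of a policy class and model-based learning through the size of a model class, and we ask what planning does to the second to produce the first. We show that it multiplies the number of parameters by the horizon. For linear mixtures of time-homogeneous MDPs with $n$ states, $k$ actions, horizon $L$ and $p$ parameters, the optimal policies have Natarajan dimension between $\Omega(pL\log(nk))$ and $O(pL\log(nkL))$. Linear growth in $L$ is possible with three states and impossible with two, and discounted planning has dimension $\Theta(pn\log k)$. We then show that the extra factor is paid in value. Over affine model classes, learners that return a model from the class and plan in it need $\tilde\Theta(pL^2/\epsilon)$ expert trajectories for error $\epsilon$, although the metric entropy of the class is $\tilde O(p)$. When $p$ and $\epsilon/L$ are constant, revealing the context distribution lowers this from $\Omega(L)$ to $O(\log L)$.
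\end{abstract}

\section{Introduction}

A clinician who understands how a disease progresses can work out a treatment plan for each new patient. The disease may be described by a few numbers, and it is tempting to conclude that the clinician's behavior is equally simple. If so, a modest number of recorded cases should suffice to reproduce it.

\citet{nair} formalize this situation as a contextual Markov decision process (CMDP) with one expert trajectory per context. They compare direct policy learning (DPL), which fits the expert's actions, with model-based learning, which selects a transition function and passes it to an oracle \PLAN. Their DPL bounds depend on the Natarajan dimension of a policy class, and their model-based bounds on the cardinality of a model class. The two quantities are left unrelated. Yet \PLAN\ turns every model class into a policy class, namely the smallest one that is sure to contain an expert who uses \PLAN.

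In this work we ask: \emph{what is the Natarajan dimension of the policies that \PLAN\ produces from a model class with $p$ parameters, and does a learner have to pay for it?}

The answer to the first question is $\tilde\Theta(pL)$, where $L$ is the horizon. This holds for the standard class of linear mixtures, whose transitions are time-homogeneous, and with a fixed reward. Our bounds agree up to constants whenever $L$ is polynomial in the numbers of states and actions. We also determine the dimension for approximate and for discounted planning, and we show that three states are necessary and sufficient for linear growth in $L$.

The shattering relies on very small differences in value, so one might expect it to be harmless. It is not. We construct a convex model class in which every learner that returns a member of the class needs $\Omega(pL^2\log(nk)/\epsilon)$ trajectories to reach error $\epsilon$ \emph{in value}. In every affine class, any model consistent with the expert's actions attains this rate up to logarithms. This complements the impossibility theorem of \citet{nair}, whose expert is suboptimal. For affine classes and optimal demonstrations, it also answers their request for model-based bounds that remain finite for infinite classes.

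\section{Related Work}

\citet{dong} show that simple dynamics on a \emph{continuous} state space can have optimal policies with exponentially many pieces. This is the closest result in spirit. Their complexity comes from a state that holds many digits. We have finitely many states, possibly three, and we obtain nearly matching bounds on dimension and sample complexity.

Value iteration can be written as a recurrent network \citep{tamar}. In the other direction, \citet{balaji} make value iteration simulate programs over $\{\max,+,-\}$, using an offset to remove subtraction, and deduce EXPTIME-completeness. \citet{varonka} study reachability for Bellman operators. Our Lemma~\ref{lem:sim} is a version of the offset idea which uses one state per unit and is affine in the weights. Both properties are needed to count parameters. These works do not consider learning bounds.

Our counting arguments follow \citet{goldberg} and \citet{bmm}. Our lower bounds use the bit extraction method for deep and recurrent networks \citep{bmm,koiran,bhlm}, with sawtooth maps as in \citet{telgarsky}. The network lower bounds do not apply as they stand: our weights are probabilities, the reward is fixed, and the input acts only by mixing transition kernels.

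\citet{elbalghiti} bound the Natarajan dimension of predicting a linear cost and then optimizing it over a fixed polytope. For unknown objectives, \citet{belogolovsky}, \citet{joshi} and \citet{fatemi} learn from demonstrations with guarantees governed by the number of parameters or the cardinality of the objective class. \citet{benac} fit \emph{transitions} under constraints expressing the expert's near-optimality. Our results show that, for unknown transitions, the parameter count alone does not govern learners that return a model.

Finally, \citet{foster} show that cloning a deterministic expert from a finite class $\Pi$ takes $O(L\log|\Pi|/\epsilon)$ trajectories, which is horizon-free in terms of $\epsilon/L$ if the class does not grow with $L$. \citet{uehara} and \citet{wang} give model-based guarantees by pessimism, and those of the latter are horizon-free. \citet{viano} prove an offline imitation lower bound under value realizability. We find that a planner's policy class does grow with $L$, even when the model class does not. Our value lower bound adapts an idea from separations of proper and improper learning \citep{daniely,montasser}.

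\section{Notation and Background}

\paragraph{CMDPs}
We use the CMDPs of \citet{hallak}, as specialized by \citet{nair}. There are $n$ states $S$, actions $A=[k]$ with $k\ge2$, a horizon $L$, and a known reward $R:S\times A\to[0,1]$ and initial distribution. A \emph{model} $h$ gives a distribution $h(\cdot|s,a,\theta)$ on $S$ for each state, action and context $\theta\in\Theta$. For fixed $h$ and $\theta$, the optimal values with $j$ steps to go are
\[
V_0=0,\qquad Q_j(s,a)=R(s,a)+\langle h(\cdot|s,a,\theta),V_{j-1}\rangle,\qquad V_j(s)=\max_aQ_j(s,a).
\]
\PLAN\ returns the policy $\pi_h$ for which $\pi_h(s,\theta,l)$ is the smallest maximizer of $Q_{L-l}(s,\cdot)$, for $0\le l<L$. We write $\Pi(\cH)=\{\pi_h:h\in\cH\}$, and $e_s$ denotes a standard basis vector.

\begin{definition}[Affine Class]
A class $\cH=\{h_w:w\in W\}$ with $W\subseteq\mathbb{R}^p$ is \emph{affine with $p$ parameters} if each $h_w(s'|s,a,\theta)$ is an affine function of $w$.
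\end{definition}

The main example is the class $\Hmix$ of linear mixtures \citep{modi}. Here $\Theta$ is the probability simplex in $\mathbb{R}^d$ and $h(\cdot|s,a,\theta)=\sum_i\theta_iT_i(\cdot|s,a)$ for arbitrary kernels $T_1,\dots,T_d$. It has $p=dn(n-1)k$ parameters.

\begin{definition}[Natarajan Dimension]
A set $X$ of inputs $(s,\theta,l)$ is \emph{shattered} by $\Pi$ if there are $f_0,f_1:X\to A$, different at every point, such that for each $X'\subseteq X$ some policy in $\Pi$ equals $f_0$ on $X'$ and $f_1$ on $X\setminus X'$. The largest size of a shattered set is $\Ndim(\Pi)$.
\end{definition}

\paragraph{Setting}
The true model $h^*$ lies in a known class $\cH$, and the expert is $\pi_{h^*}$. The learner sees $m$ independent contexts from an unknown distribution $\mathcal{P}_\Theta$, each with one expert trajectory. We make the usual measurability assumptions of VC theory.

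\paragraph{Goal}
Let $v_h(\pi)\in[0,L]$ be the expected total reward of $\pi$ in $h$, averaged over $\mathcal{P}_\Theta$. The \emph{error} of $\pi$ is $v_{h^*}(\pi_{h^*})-v_{h^*}(\pi)$. A learner is \emph{proper} if it returns some $h\in\cH$, and it is then judged by the error of $\pi_h$. This covers both approaches of \citet{nair}: model-based learning with class $\cH$, and DPL with class $\Pi(\cH)$. All constants hidden in asymptotic notation are absolute.

\section{Dimension and Sample Complexity Bounds for DPL}

\subsection{Upper Bounds}

Once the maximizing actions of earlier backups are fixed, the next backup compares low-degree polynomials in $w$. Counting their sign patterns gives the following two results (see Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:upper}
Every affine class with $p$ parameters satisfies
\[
\Ndim(\Pi(\cH))=O\big(pL\min\{\log(nkL),\,n\log k\}\big).
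\]
\end{theorem}

\begin{theorem}\label{thm:erm}
Let $\cH$ be affine with $p$ parameters and let $\epsilon\le L/2$. Given
\[
m=O\left(\frac{L}{\epsilon}\left(pL\log\frac{nkL^2}{\epsilon}+\log\frac1\delta\right)\right)
\]
trajectories, with probability at least $1-\delta$ every policy in $\Pi(\cH)$ that agrees with all recorded actions has error at most $\epsilon$.
\end{theorem}

\subsection{Lower Bound}

We make value iteration run a network that selects one parameter and then reads a prescribed binary digit of it.

A \emph{network} has a finite set $U$ of units, a source $\star\notin U$, and a linear form $\psi_{u,a}$ on $\mathbb{R}^{U\cup\{\star\}}$ for each unit $u$ and action $a$. A unit that needs fewer than $k$ forms repeats one. The network runs by
\[
x_0=e_\star,\qquad x_{t+1}(\star)=0,\qquad x_{t+1}(u)=\max_a\psi_{u,a}(x_t).
\]
To place it in an MDP, let $S$ contain $U$ and four further states $g,g_1,g_2,o$, and let $R(s,a)=\mathbf{1}\{s=g\}$. Let $\nu$ be uniform on $S$. Put $\phi_\star=e_g-2e_{g_1}+e_{g_2}$ and $\phi_u=e_u-e_o$. For a form $\psi$ with coefficients $\psi_u$, put $\phi[\psi]=\sum_{u\in U\cup\{\star\}}\psi_u\phi_u$. Under every action, $g_2\to g_1\to g\to g$ deterministically, and
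\[
T(\cdot|o,a)=\nu,\qquad T(\cdot|u,a)=\nu+\eta\,\phi[\psi_{u,a}]\quad(u\in U).
\]
Each $\phi[\psi]$ sums to zero and has entries of magnitude at most $2\|\psi\|_1$. These rows are therefore distributions when $\eta>0$ and $2n\eta\|\psi_{u,a}\|_1\le1$. Transitions out of any other states are arbitrary.

\begin{lemma}[Simulation]\label{lem:sim}
For every form $\psi$ and every $t\ge0$, we have $\langle\phi[\psi],V_{t+1}\rangle=\eta^t\psi(x_t)$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat coordinate forms. We have $\langle\phi_\star,V_j\rangle=j-2(j-1)_++(j-2)_+$, which is $1$ for $j=1$ and $0$ for $j>1$. For a unit $u$, $\langle\phi_u,V_1\rangle=0$. In later backups the term $\langle\nu,V_{t+1}\rangle$ is common to $u$ and $o$, so by induction
\[
\langle\phi_u,V_{t+2}\rangle=\eta\max_a\langle\phi[\psi_{u,a}],V_{t+1}\rangle=\eta^{t+1}x_{t+1}(u).\qedhere
\]
\end{proof}

\begin{assumption}\label{ass}
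We have $n\ge18$ and $L\ge10$, and $d\ge8$ in statements about $\Hmix$. The reward is $R(s,a)=\mathbf{1}\{s=g\}$, and episodes start at a fixed state $s_0\ne g$.
\end{assumption}

Set $r=\lfloor(n-11)/5\rfloor\ge n/20$ and $K=2r(k-1)$, so that $\log K=\Theta(\log(nk))$. Let $\tri(x)$ be the distance from $x$ to the nearest even integer, and let $\bit_j(y)=2\,\tri(2^jy)-1$. The next two lemmas are proved in Appendix~\ref{app:net}.

\begin{lemma}[Writing]\label{lem:write}
For every $\beta\in\{\pm1\}^M$ there is $y\in[0,1]$ with $\beta_j\bit_j(y)\ge2^{-M}$ for all $0\le j<M$.
\end{lemma}

\begin{lemma}[Reading]\label{lem:read}
Let $w\in[0,1]^{I\times k\times r\times r}$. Encode an address $(i,a,b,c)$ of $w$ and a scale $\sigma\in(0,1]$ by
\[
\xi=(e_i,\,a,\,b,\,c,\,a^2+b^2,\,c^2,\,\sigma)\in\mathbb{R}_{\ge0}^{I+6}.
\]
There is a network on $5r+3$ units, with a unit $E$ equal to $1$ at all times $t\ge1$ and a fixed form $\out$, such that for all $J\ge0$,
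\[
\out(x_t)=2\,\tri(K^J\sigma w_{iabc})-1\qquad\text{for }t\in\{2J+4,\,2J+5\}.
\]
Its coefficients are affine in $w$ for fixed $\xi$, and affine in $\xi$ for fixed $w$. All its forms have $\ell_1$ norm $(nk)^{O(1)}$ on the set $\{\xi\ge0:\|\xi\|_1\le(nk)^2\}$, which contains every encoding.
\end{lemma}

We may thus fix $\eta=(nk)^{-\kappa_0}$ for an absolute constant $\kappa_0$. With $M=\lfloor J\log_2K\rfloor$ and $0\le j<M$, the scale $\sigma=2^j/K^J$ makes the output equal to $\bit_j(w_{iabc})$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, $\Ndim(\Pi(\Hmix))=\Omega(pL\log(nk))$. The shattered inputs can all be taken of the form $(s_0,\theta,0)$.
\end{theorem}

\begin{proof}
Take $I=d-7$ and simulate the network of Lemma~\ref{lem:read}. Add $s_0$ and an absorbing state $\bot$. For any fixed $\zeta\in(0,1]$, let
\[
T(\cdot|s_0,a)=(1-\zeta)e_\bot+\zeta(\nu+\eta\,\phi[\psi_a]),
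\]
where $\psi_1=-\out$, $\psi_2=\out$, and $\psi_a(x)=-2x(E)$ for $a>2$. Unused states are absorbing.

Identify $\xi$ with the context $\theta=\big(\xi/(nk)^2,\,1-\|\xi\|_1/(nk)^2\big)$. For each $w$, the transition kernel is affine in $\theta$ and valid on the whole simplex. It is therefore the mixture of its values at the vertices, and so belongs to $\Hmix$. By Lemma~\ref{lem:sim},
\begin{equation}\label{eq:readout}
Q_{t+2}(s_0,a)=\zeta\eta^{t+1}\psi_a(x_t)+(\text{a term independent of }a).
\end{equation}

Take $t=L-2$, $J=\lfloor(L-6)/2\rfloor$ and $M=\lfloor J\log_2K\rfloor$. Consider the context with address $(i,a,b,c)$ and scale $2^j/K^J$. Its first action is $2$ if $\bit_j(w_{iabc})>0$, and $1$ if $\bit_j(w_{iabc})<0$. By Lemma~\ref{lem:write}, all these signs can be prescribed independently. This shatters $Ikr^2M=\Omega(pL\log(nk))$ inputs.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to constants if $L\le(nk)^{O(1)}$, and also if $n=O(1)$. A trajectory contains $L$ labels, so a large dimension need not by itself force many trajectories. Here it does.

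\begin{corollary}
Under Assumption~\ref{ass}, let $\epsilon\le1/8$. Any learner for $\Hmix$, proper or not, needs $\Omega(pL\log(nk)/\epsilon)$ trajectories to predict the expert's first action with misclassification rate at most $\epsilon$ and confidence $199/200$.
\end{corollary}

\begin{proof}
Take $\zeta\le1/(200m)$. With probability at least $199/200$, every trajectory moves directly to $\bot$ and reveals only its context and first action. The learner thus yields a PAC learner with confidence $99/100$ for all binary labelings of the $D$ shattered inputs. This requires $(D-1)/(32\epsilon)$ examples \citep{ehkv}.
\end{proof}

\subsection{Few States, Approximate Planning, and Discounting}

We now examine what the factor $L$ depends on. Proofs are in Appendices~\ref{app:few} and~\ref{app:var}. With two states, value iteration modulo constants is a nonexpansive map of the line, and its orbits are simple. With three, it can run the tent map.

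\begin{theorem}\label{thm:few}
If $n=2$, then for every reward and every affine class with $p$ parameters, $\Ndim(\Pi(\cH))=O(pk\log(kL))$. For $n=3$ and $k=2$, there are a reward and an affine class with $p$ parameters, neither depending on $L$, with $\Ndim(\Pi(\cH))\ge p(L-2)$.
\end{theorem}

Next, say that $\Pi$ \emph{$\alpha$-covers} $\cH$ if for each $h\in\cH$ some $\pi\in\Pi$ satisfies $Q_{L-l}(s,\pi(s,\theta,l))\ge V_{L-l}(s)-\alpha$ at every input. Each further bit of accuracy costs a constant amount of dimension per parameter, until the dimension of exact planning is reached.

\begin{theorem}\label{thm:approx}
There is an absolute constant $\kappa_1$ such that, under Assumption~\ref{ass} and for $0<\alpha\le(nkL)^{-\kappa_1}$, the least Natarajan dimension of a class that $\alpha$-covers $\Hmix$ is
\[
\Omega\big(p\min\{L\log(nk),\log(1/\alpha)\}\big)\quad\text{and}\quad O\big(p\min\{L\log(nkL),\log(1/\alpha)\}\big).
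\]
\end{theorem}

In discounted problems, the number of states takes the place of the horizon.

\begin{theorem}\label{thm:disc}
Let \PLAN\ instead return the stationary policy that takes the smallest optimal action for a discount $\gamma\in(0,1)$. Every affine class with $p$ parameters then has $\Ndim(\Pi(\cH))=O(pn\log k)$. Under Assumption~\ref{ass}, $\Ndim(\Pi(\Hmix))=\Theta(pn\log k)$ for every $\gamma$.
\end{theorem}

\section{Model-based Approach}

A model-based learner does not have to predict the expert's actions, and it may use the rewards and transitions. Its class is also small in the metric sense. Let $\|h-h'\|=\sup_{s,a,\theta}\|h(\cdot|s,a,\theta)-h'(\cdot|s,a,\theta)\|_1$.

\begin{lemma}\label{lem:cover}
For $\rho\in(0,1]$, an affine class with $p$ parameters contains a $\rho$-net of size at most $(5/\rho)^p$. If $\|h-h'\|\le\rho$, then the functions $Q_j$ for $j\le L$, and the value of any fixed policy, differ by at most $\rho L^2$ between $h$ and $h'$.
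\end{lemma}

\begin{proof}
The class lies in a ball of radius $2$ in an affine space of dimension at most $p$. By volume, a maximal $\rho$-separated subset has size at most $(1+4/\rho)^p$. Each backup increases the discrepancy in values by at most $\rho L$.
\end{proof}

One might therefore expect the effective dimension of model-based learning to be $\tilde O(p)$. We show that it is $\tilde\Theta(pL)$.

\subsection{Hardness of Model-based Learning from an Optimal Expert}

In our construction the contexts form two groups, and the first decision is between a safe and a risky action. The risky action is very bad in one group and almost tied in the other. The expert always plays safe, so the data do not reveal which group is which. No model in the class has a substantial preference for the safe action in both groups. To play safe in the remaining group, the learner must guess $\Omega(pL\log(nk))$ bits.

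\begin{theorem}\label{thm:proper}
Under Assumption~\ref{ass}, for each $p\ge2$ there is an affine class indexed by $[0,1]^p$ with the following property, where $\kappa_2>0$ is an absolute constant. Let $\epsilon\le L/128$ and
\[
m\le\kappa_2\,\frac{pL^2\log(nk)}{\epsilon}.
\]
For every proper learner, possibly randomized, there are $h^*\in\cH$ and $\mathcal{P}_\Theta$ for which its error exceeds $\epsilon$ with probability at least $1/8$.
\end{theorem}

\begin{proof}
\emph{The class.} Let $J=\lfloor(L-6)/2\rfloor$ and $M=\lfloor J\log_2K\rfloor\ge2$. The parameter is $w=(w_0,\dots,w_{p-1})$. A context is a tuple $(i,j,\chi,\omega,\zeta)$. It consists of an \emph{index} $(i,j)$ with $1\le i<p$ and $0\le j<M$, a sign $\chi\in\{\pm1\}$, a \emph{group} $\omega\in\{0,1\}$, and a number $\zeta\in(0,1/2]$. Put $q=w_0$ if $\omega=1$, and $q=1-w_0$ if $\omega=0$.

Simulate the network of Lemma~\ref{lem:read} with $I=p-1$, memory $w_{iabc}=w_i$, address $(i,1,1,1)$ and scale $2^j/K^J$. Add states $s_0,s_1,s_2$ and an absorbing state $\bot$. This uses $5r+11\le n$ states, and any others are absorbing. Under every action, $s_1$ moves to $g$ with probability $(1+2q)/3$ and $s_2$ moves to $g$ with probability $1/3$. Otherwise they move to $\bot$. Finally,
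\begin{align*}
T(\cdot|s_0,2)&=(1-\zeta)\,e_{s_2}+\zeta\big(\nu+\eta\chi\,\phi[\out]\big),\\
T(\cdot|s_0,a)&=(1-\zeta)\big((1-q)e_{s_1}+q\,e_\bot\big)+\zeta\nu\qquad(a\ne2).
\end{align*}
All these probabilities are affine in $w$. Since $1-(1-q)(1+2q)=q(2q-1)$, Lemma~\ref{lem:sim} gives
\begin{equation}\label{eq:gap}
Q_L(s_0,2)-Q_L(s_0,1)=\frac{(1-\zeta)(L-2)}{3}\,q(2q-1)+\zeta\eta^{L-1}\chi\,\bit_j(w_i).
\end{equation}
\PLAN\ starts with action $2$ if this is positive, and with action $1$ otherwise.

\emph{A random instance.} There are $D=(p-1)M\ge2$ indices. Let $\lambda=128\epsilon/L\le1$. For small enough $\kappa_2$, the hypothesis implies $m\le(D-1)/(8\lambda)$. Draw independent uniform signs $\beta_{ij}$ and an independent uniform $w_0^*\in\{0,1\}$. By Lemma~\ref{lem:write}, choose $w_i^*$ so that $\beta_{ij}\bit_j(w_i^*)>0$ for all indices.

Under $\mathcal{P}_\Theta$, one fixed index has mass $1-\lambda$, and the other $D-1$ \emph{light} indices share mass $\lambda$ equally. The sign is $\chi=\beta_{ij}$, the group is uniform and independent, and $\zeta=\epsilon/(16L(m+1))$. In the true model $q\in\{0,1\}$, so \eqref{eq:gap} is positive on the support of $\mathcal{P}_\Theta$. It is at least $L/8$ in the group where $q=1$.

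\emph{The data.} The expert always starts with action $2$. Consider idealized data in which this action always leads to $s_2$. They can be coupled to equal the real data with probability at least $1-m\zeta\ge15/16$. An idealized trajectory continues to $g$ or $\bot$ with fixed probabilities, and the expert plays action $1$ throughout this continuation. Hence, conditionally on the idealized data and the learner's coins, $w_0^*$ and the signs of the unseen indices remain independent and uniform.

\emph{The error.} The expected number of samples with a light index is at most $(D-1)/8$. So with probability at least $3/4$, at least half of the light indices are unseen. Condition on such idealized data and on the coins. This fixes the learner's output $\hat w$.

In at least one group $\hat\omega$, the learner's model has $q\le1/2$, so the first term of \eqref{eq:gap} is nonpositive for that model. In this group the learner starts with action $1$ at every index where $\beta_{ij}\bit_j(\hat w_i)\le0$. By symmetry of the signs, this holds for at least half of the unseen light indices with probability at least $1/2$. Independently, the true model has $q=1$ in group $\hat\omega$ with probability $1/2$.

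When both events occur, the learner loses at least $L/8$ on contexts of total mass at least $\lambda/8$. Its error is then at least $L\lambda/64=2\epsilon$. On the real data this has probability at least $\frac34\cdot\frac14-\frac1{16}=\frac18$. Averaging over the random instance gives a fixed one.
\end{proof}

Together with Theorem~\ref{thm:erm}, this determines the rate.

\begin{corollary}
Under Assumption~\ref{ass}, let $p\ge2$ and $\epsilon\le L/128$, and fix $\delta=1/10$. The worst-case sample complexity of proper learning over affine classes with $p$ parameters is $\tilde\Theta(pL^2/\epsilon)$. It is $\Theta(pL^2\log(nk)/\epsilon)$ when $L$ and $1/\epsilon$ are at most a fixed power of $nk$.
\end{corollary}

On the hard instances, always playing action $2$ has error at most $\zeta L<\epsilon$. The difficulty lies entirely in finding a model in the class that recommends doing so.

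\subsection{Upper Bound with a Known Context Distribution}

In Theorem~\ref{thm:proper}, the bits that the learner lacks describe the population. The next bound shows that, at constant $\epsilon/L$, the linear growth in $L$ disappears in every affine class once the population is known. It is an application of the version-space pessimism of \citet{uehara} (see Appendix~\ref{app:known}).

\begin{proposition}\label{prop:known}
Let $\cH$ be affine with $p$ parameters and let $\epsilon\le L/2$. If $\mathcal{P}_\Theta$ is known, some proper learner has error at most $\epsilon$ with probability at least $1-\delta$ using
\[
m=O\left(\frac{pL^2}{\epsilon^2}\log\frac{pL^2}{\epsilon\delta}\right)
\]
trajectories.
\end{proposition}

For $p=2$ and $\epsilon=L/128$, proper learning thus takes $O(\log L)$ trajectories when $\mathcal{P}_\Theta$ is known, and can take $\Omega(L)$ when it is not.

\section{Discussion}

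We have related the two complexity measures used to compare imitation with model-based learning. Planning turns $p$ model parameters into $\tilde\Theta(pL)$ dimensions of policy, as depth does for a neural network. With an optimal expert, DPL over $\Pi(\cH)$ and model-based learning over $\cH$ have the same worst-case rate $\tilde\Theta(pL^2/\epsilon)$. One factor of $L$ is the range of the value, and the other is created by the planner.

These are worst-case results about accurate planning. The shattering uses exponentially small action gaps, and Theorem~\ref{thm:approx} shows that it must. The class in Theorem~\ref{thm:proper} is specially constructed, and we do not know whether the same value lower bound holds for all of $\Hmix$. Two further questions remain. One is the gap between $\log(nk)$ and $\log(nkL)$ at very long horizons, which resembles the gap left for deep narrow networks by \citet{bhlm}. The other is the best dependence on $\epsilon$ in Proposition~\ref{prop:known}.

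\section{Broader Impact}

In applications such as personalized treatment, a compact model is often taken as evidence that the resulting policy will generalize. Our results show that this inference can fail when the model regards two treatments as nearly equivalent and the data contain only one of them. The constructions are artificial, and we make no claim about how often this occurs in clinical data.

\appendix
\section{Proofs}

\subsection{DPL Upper Bounds}\label{app:upper}

We use Warren's bound in the form given by \citet{goldberg}: $P\ge p$ polynomials of degree at most $\Delta\ge1$ in $p$ real variables realize at most $(8e\Delta P/p)^p$ sign vectors in $\{-,0,+\}^P$. We also use
\begin{equation}\label{eq:arith}
2^x\le Cx\ \text{ and }\ C\ge4\quad\Longrightarrow\quad x\le2\log_2C,
\end{equation}
which holds because $x\le2^{x/2}$ for $x\ge4$.

Let $G(m)$ be the maximum, over $\theta_1,\dots,\theta_m$, of the number of distinct tuples $(\pi_h(\cdot,\theta_i,\cdot))_{i\le m}$ with $h\in\cH$. Let $N\le k^{nL}$ be the number of policies that \PLAN\ can return on a single MDP with the given $S$, $A$, $R$ and $L$.

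\begin{lemma}\label{lem:growth}
For an affine class with $p$ parameters and $m\ge p$,
\[
G(m)\le(8enk^2Lm/p)^{pL}\qquad\text{and}\qquad G(m)\le(8enk^2L^2Nm/p)^p.
\]
\end{lemma}

\begin{proof}
Partition $W$ according to the actions chosen in the first $j-1$ backups, at all states and all $m$ contexts. On each part, every $Q_j(s,a)$ coincides with a polynomial in $w$ of degree at most $j\le L$. The actions of backup $j$ are determined by the signs of the $mnk^2$ differences $Q_j(s,a)-Q_j(s,a')$. Each part therefore splits into at most $(8enk^2Lm/p)^p$ parts. This gives the first bound.

For the second, fix one of the $N$ policies. Its own action values are polynomials in $w$ of degree at most $L$. By backward induction, \PLAN\ returns this policy if and only if the policy always takes the smallest maximizer of its own action values. So the whole tuple is determined by the signs of $mNLnk^2$ polynomials of degree at most $L$.
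\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A shattered set of size $D\ge p$ involves at most $D$ contexts, so $2^D\le G(D)$. Apply \eqref{eq:arith} to the two bounds of Lemma~\ref{lem:growth}, with $x=D/(pL)$ and $x=D/p$ respectively. We obtain
\begin{equation}\label{eq:dim}
D\le2pL\log_2(8enk^2L^2)\qquad\text{and}\qquad D\le2p\log_2(8enk^2L^2N).
\end{equation}
These also hold if $D<p$. Now use $N\le k^{nL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Give $h$ loss $1$ on a context and expert trajectory if $\pi_h$ disagrees with some recorded action, and loss $0$ otherwise. Couple $\pi_h$ with the expert until their first disagreement. This shows that the error of $\pi_h$ is at most $L$ times its expected loss.

The losses realize at most $G(2m)$ patterns on $2m$ examples. Let $\epsilon'=\epsilon/L$ and $m\ge8/\epsilon'$. By the double-sample bound of \citet{blumer}, the probability that some $h$ has zero empirical loss and expected loss above $\epsilon'$ is at most $2G(2m)2^{-\epsilon'm/2}$. Write $m=pLx/\epsilon'$ with $x\ge8$. By Lemma~\ref{lem:growth}, this probability is at most $\delta$ once
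\[
\frac x2\ge\log_2\frac{16enk^2L^2x}{\epsilon'}+\frac{\log_2(2/\delta)}{pL}.
\]
This holds for some $x=O\big(\log(nkL/\epsilon')+\log(1/\delta)/(pL)\big)$, and for all larger $x$.
\end{proof}

\subsection{Writing and Reading Bits}\label{app:net}

Since $\tri(x)$ differs from $x$ or $-x$ by an even integer, $\tri(K'\,\tri(x))=\tri(K'x)$ for every integer $K'$.

\begin{proof}[Proof of Lemma~\ref{lem:write}]
Set $y_M=1/2$ and $y_j=\big(1+\beta_j(1-y_{j+1})\big)/2$ for $j<M$. Then $y_{j+1}=\tri(2y_j)$, so $y_j=\tri(2^jy_0)$. Each of $y_1,\dots,y_M$ is a multiple of $2^{-M}$ in $(0,1)$. Hence $\beta_j\bit_j(y_0)=1-y_{j+1}\ge2^{-M}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
For $z\in[0,1]$,
\begin{equation}\label{eq:hinge}
\tri(Kz)=\sum_{\iota=0}^{K-1}(-1)^\iota\mu_\iota\,(Kz-\iota)_+,\qquad\mu_0=1,\quad\mu_\iota=2\ \ (\iota\ge1).
\end{equation}
Split the even values of $\iota$ into $r$ blocks of size $k-1$, and likewise the odd values. Order each block increasingly. A block $\mathcal{B}$ has $k$ initial segments $\mathcal{I}$, counting the empty one.

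We write the name of a unit for its current value, and an arrow for its next value. With $a'\in[k]$ and $b',c'\in[r]$, the network is
\begin{align*}
E&\leftarrow\star+E,\\
C_{c'}&\leftarrow\max\{0,\ (1-(c'-c)^2)\star\},\\
B_{b'}&\leftarrow\max_{a'}\sum_{c'}\big(w_{ia'b'c'}-(a'-a)^2-(b'-b)^2\big)C_{c'},\\
B^+_{b'}&\leftarrow\max\{0,\ B_{b'}\},\\
F_{\mathcal{B}}&\leftarrow\max_{\mathcal{I}}\sum_{\iota\in\mathcal{I}}\mu_\iota(KZ-\iota E),\\
Z&\leftarrow\sigma\sum_{b'}B^+_{b'}+\sum_{\mathcal{B}\text{ even}}F_{\mathcal{B}}-\sum_{\mathcal{B}\text{ odd}}F_{\mathcal{B}},\\
Y&\leftarrow Z,
\end{align*}
and $\out=2Z+2Y-E$. There are $5r+3$ units, each a maximum of at most $k$ forms.

Expand the squares and write $w_{ia'b'c'}=\sum_{i'\le I}\xi_{i'}w_{i'a'b'c'}$. This shows that the coefficients are separately affine in $w$ and $\xi$, and gives the bound on their norms. An encoding has norm at most $2+k+2r+k^2+2r^2\le(nk)^2$.

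The units $C$, $B$ and $B^+$ vanish except at times $1$, $2$ and $3$ respectively. At time $1$, $C_{c'}=\mathbf{1}\{c'=c\}$. Because the entries of $w$ lie in $[0,1]$, the next maximum is attained at $a'=a$, so at time $2$ we have $B_{b'}=w_{iab'c}-(b'-b)^2$. At time $3$, therefore, $B^+_{b'}=w_{iabc}\mathbf{1}\{b'=b\}$.

If $Z=0$, then all $F_{\mathcal{B}}$ vanish at the next time. If $Z=z\in[0,1]$ and $E=1$, the positive terms of a block form an initial segment, so the next value of $F_{\mathcal{B}}$ is $\sum_{\iota\in\mathcal{B}}\mu_\iota(Kz-\iota)_+$. Thus $Z$ vanishes before time $4$ and at all odd times, and equals $\sigma w_{iabc}$ at time $4$. By \eqref{eq:hinge} and induction, it equals $\tri(K^J\sigma w_{iabc})$ at time $2J+4$. The unit $Y$ takes the same values one step later, which proves the formula for $\out$.
\end{proof}

\subsection{Two and Three States}\label{app:few}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
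\emph{Two states.} By \eqref{eq:dim}, it suffices to show $N\le((L+1)k^6)^{8k}$. Fix an MDP on $\{1,2\}$ and let $x_j=V_j(1)-V_j(2)$. Then $x_{j+1}=f(x_j)$, where
\[
f=f_1-f_2,\qquad f_s(x)=\max_a\big(R(s,a)+T(1|s,a)\,x\big).
\]
The slopes of each $f_s$ lie in $[0,1]$, so $f$ is $1$-Lipschitz. Together, $f_1$ and $f_2$ have at most $2k-2$ breakpoints. The pair of actions chosen in backup $j+1$ is a function of $x_j$ that is constant on each open interval between breakpoints.

If $f$ has no fixed point, then $(x_j)$ is monotone. The action pairs then form at most $4k$ constant runs.

Otherwise let $f(x^*)=x^*$, so that $|x_j-x^*|$ is nonincreasing. Let $P$ consist of $x^*$, the breakpoints, and the isolated zeros of $f-x^*$ between breakpoints. Then $|P|\le4k$. The distances from $x^*$ to the points of $P$ divide $[0,\infty)$ into at most $8k$ cells, each a point or an open interval. By monotonicity, time splits into at most $8k$ runs, during each of which $|x_j-x^*|$ stays in one cell.

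In the cell $\{0\}$ the action pair is constant. In any other cell, the sign of $x_j-x^*$ determines both the action pair and the sign of $x_{j+1}-x^*$. Within a run, the signs therefore follow a map $\varphi$ from $\{\pm\}$ to itself. Every such map has $\varphi^3=\varphi$. So a run is determined by its length and its first three action pairs, which gives the bound on $N$.

\emph{Three states.} Name the actions $\pm$. Let $\Theta=[p]$ and $W=[1/20,1/10]^p$. In context $i$, write $w$ for $w_i$. Each transition row has the form $(\frac13+x,\ \frac13+y,\ \frac13-x-y)$, with
\[
\begin{array}{c|ccc}
\text{state and action}&\text{reward}&x&y\\\hline
(1,\pm)&1/4\pm1/20&\pm1/5&(1\mp1/5)\,w\\
(2,\text{either})&1&0&1/10\\
(3,\text{either})&1/2&0&0
\end{array}
\]
All probabilities are positive. Let $X_j=V_j(1)-V_j(3)$, $Y_j=V_j(2)-V_j(3)$ and $u_j=\frac14+X_j-wY_j$. Direct substitution gives
\[
Y_{j+1}=\tfrac12+\tfrac1{10}Y_j,\qquad Q_{j+1}(1,\pm)-V_{j+1}(3)=-\tfrac14+wY_j\pm\tfrac15u_j.
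\]
So backup $j+1$ chooses the sign of $u_j$ at state $1$ whenever $u_j\ne0$. Moreover,
\[
u_{j+1}=\tfrac15|u_j|-w(Y_{j+1}-Y_j)=\tfrac15|u_j|-\tfrac w2\,10^{-j}.
\]
The rescaled sequence $z_j=10^ju_j/(5w)$ thus follows the tent map:
\[
z_{j+1}=2|z_j|-1,\qquad z_0=1/(20w).
\]

Let $L\ge3$. Prescribe any signs for $z_2,\dots,z_{L-1}$, and the sign $+$ for $z_0$ and $z_1$. Using these signs, set $z_{L-1}=\pm1/2$ and $z_j=\pm(1+z_{j+1})/2$. This is an orbit with no zero term and with $z_0\in(1/2,1)$, so it is produced by an admissible $w$. Hence $L-2$ inputs are shattered in each context, independently across the $p$ contexts.
\end{proof}

\subsection{Approximate and Discounted Planning}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\cH'$ be the net of Lemma~\ref{lem:cover} with $\rho=\alpha/(2L^2)$. Then $\Pi(\cH')$ $\alpha$-covers $\Hmix$, and its dimension is at most $\log_2|\cH'|\le p\log_2(10L^2/\alpha)=O(p\log(1/\alpha))$. The class $\Pi(\Hmix)$ also $\alpha$-covers $\Hmix$, so Theorem~\ref{thm:upper} completes the upper bound.

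For the lower bound, let $\kappa_1=7\kappa_0+2$. Use the construction of Theorem~\ref{thm:lower} with $\zeta=1$ and
\[
J=\min\left\{\left\lfloor\frac{L-6}{2}\right\rfloor,\ \left\lfloor\frac{\log(1/\alpha)}{\kappa_1\log(nk)}\right\rfloor\right\}\ge1,\qquad M=\lfloor J\log_2K\rfloor.
\]
Consider the inputs $(s_0,\theta,L-2J-6)$, and apply \eqref{eq:readout} with $t=2J+4$. For the memories given by Lemma~\ref{lem:write}, the best action beats every other by at least
\[
\eta^{2J+5}2^{-M}\ge(nk)^{-(7\kappa_0+1)J}>\alpha.
\]
Any class that $\alpha$-covers $\Hmix$ must therefore shatter these $Ikr^2M=\Omega(pJ\log(nk))$ inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\emph{Upper bound.} Let $\pi$ be one of the $k^n$ stationary policies, with transition matrix $T^\pi$ and action values $Q^\pi$ in a given context. The determinant of $\mathrm{Id}-\gamma T^\pi$ is positive. By Cramer's rule, its product with $Q^\pi(s,a)-Q^\pi(s,a')$ is a polynomial in $w$ of degree at most $n$. The planner returns $\pi$ if and only if $\pi$ always takes the smallest maximizer of $Q^\pi$. Warren's bound gives $G(m)\le(8en^2k^{n+2}m/p)^p$ for $m\ge p$, and \eqref{eq:arith} gives dimension $O(pn\log k)$.

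\emph{Lower bound.} We unroll the network of Lemma~\ref{lem:read}. Now take $r=J=\lfloor(n-10)/8\rfloor$ and $K=2(k-1)$, so that \eqref{eq:hinge} has one even and one odd block. The source has depth $0$. Keep $C$, $B$ and $B^+$ at depths $1$, $2$ and $3$. Replace $E$ by a chain $E_1\leftarrow\star$, $E_{t+1}\leftarrow E_t$ ending at $E_{2J+4}$, and put $Z_0\leftarrow\sigma\sum_{b'}B^+_{b'}$ at depth $4$. For each $j<J$, add two units $F$ reading $Z_j$ and $E_{2j+4}$, and let $Z_{j+1}$ be the even one minus the odd one.

Connect $s_0$ as in Theorem~\ref{thm:lower}, with $\zeta=1$, with $E_{2J+4}$ in place of $E$, and with $\out=2Z_J-E_{2J+4}$. This uses $3r+5J+10\le n$ states, and it defines members of $\Hmix$ as before.

The optimal discounted value $V$ satisfies $\langle\phi_\star,V\rangle=1-\gamma$ and $\langle\phi_u,V\rangle=\gamma\eta\max_a\langle\phi[\psi_{u,a}],V\rangle$. Every unit reads only the preceding depth. By induction, a unit $u$ of depth $t$ has $\langle\phi_u,V\rangle=(1-\gamma)(\gamma\eta)^tx_t(u)$. So the action at $s_0$ again reports the sign of $\bit_j(w_{iabc})$. This shatters $(d-7)kr^2\lfloor J\log_2K\rfloor=\Omega(pn\log k)$ inputs.
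\end{proof}

\subsection{Known Context Distribution}\label{app:known}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Let $\cH'$ be the net of Lemma~\ref{lem:cover} with $\rho=\min\{\delta/(2mL),\,\epsilon/(8L^2)\}$, and put $B=\log(4|\cH'|/\delta)$. Let $\mathcal{V}$ contain the members of $\cH'$ whose likelihood on the observed transitions is at least $e^{-B}$ times the largest in $\cH'$. The learner returns an $\hat h\in\cH$ that maximizes $\min_{h\in\mathcal{V}}v_h(\pi_{\hat h})$ to within $\epsilon/4$. It can evaluate this objective because it knows $\mathcal{P}_\Theta$.

Write $\pi=\pi_{h^*}$, and let $P_h$ be the law of a context and trajectory when $\pi$ runs in $h$. Choose $h^\circ\in\cH'$ within $\rho$ of $h^*$. The laws of the data under $h^*$ and $h^\circ$ are within total variation $mL\rho\le\delta/2$, so we analyze the learner under $P_{h^\circ}$.

Let $\Lambda_h$ be the likelihood ratio of $h$ to $h^\circ$ on the data, and let $a_h=\int\sqrt{dP_h\,dP_{h^\circ}}$. Then $\mathbb{E}\Lambda_h\le1$ and $\mathbb{E}\sqrt{\Lambda_h}=a_h^m$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $h\in\cH'$ satisfies $\Lambda_h\le e^B$ and $\sqrt{\Lambda_h}\le e^Ba_h^m$.

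The first inequality gives $h^\circ\in\mathcal{V}$. Every $h\in\mathcal{V}$ has $\Lambda_h\ge e^{-B}$, so the second gives $a_h^m\ge e^{-3B/2}$. Hence $\mathrm{TV}(P_h,P_{h^\circ})^2\le1-a_h^2\le3B/m$. Since $h^*$ is a candidate for $\hat h$,
\[
v_{h^\circ}(\pi_{\hat h})\ge\min_{h\in\mathcal{V}}v_h(\pi)-\frac\epsilon4\ge v_{h^\circ}(\pi)-L\sqrt{\frac{3B}{m}}-\frac\epsilon4.
\]
Replacing $h^\circ$ by $h^*$ on both sides costs at most $2\rho L^2\le\epsilon/4$. The error is therefore at most $\epsilon$ once $m\ge12BL^2/\epsilon^2$. As $B=O\big(p\log(mL^2/(\epsilon\delta))\big)$, the stated value of $m$ suffices.
\end{proof}

\end{document}
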